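\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Finding equilibria of synthetic data exchange is PPAD-complete for two Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative models of different types can be trained together by letting each one learn from real data and from samples of the others. Schlesinger and Flach stated that for exponential families the resulting game has a unique equilibrium, which learning approaches. We show that this is false and determine the complexity of the game. We consider a bigram and a trigram model with position-dependent tables, which have the same real training set but read its $n$ variables in different orders. For every fixed rational fraction of real data in $(0,1)$, there is a constant alphabet size for which finding an approximate equilibrium is PPAD-complete. This holds even if each player may miss its optimal log-likelihood by $n^{1-\delta}$, for any fixed $\delta>0$. Such games can have exponentially many equilibria, and predicting the outcome of alternating retraining from a given start is PSPACE-hard. For other, specially constructed exponential families we prove two unconditional results. The only equilibrium can be unstable under gradient ascent. Moreover, players with $d$ parameters who do not know each other's family must exchange $2^{\Omega(d)}$ bits in the worst case to reach an equilibrium up to a small constant.
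\end{abstract}

\section{Introduction}

Federated learning in its original form averages the parameters of identical models \cite{mcmahan}. If the models differ, it is natural to exchange their outputs instead. Schlesinger and Flach \cite{sf} develop this idea for generative models. Each participant maximizes the likelihood of a mixture of its real data and of samples drawn from the other models. This defines a game, and its Nash equilibrium is the intended result of learning.

If the models can represent all mixtures of the training sets, the equilibrium solves a linear system \cite{sf}. The question that matters for heterogeneous learning is what happens when they cannot. Theorem~1 of \cite{sf} asserts that for arbitrary exponential families the equilibrium remains unique and asymptotically stable. Joint training would then be about as well behaved as the training of a single model. We show that it can be as hard as finding a Nash equilibrium of a general bimatrix game, even when each model is trained by counting.

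The same feedback loop appears in work on model collapse \cite{shumailov}. Bertrand et al.\ \cite{bertrand} prove local stability for one sufficiently accurate model that is retrained with enough real data. For two interacting models, \cite{zwz} obtains a unique stable point under regularity assumptions, once the real fraction exceeds a threshold. Networks of models are studied in \cite{wzz,wzs}, and \cite{afonin} analyzes mutual distillation of kernel regressors. Our results imply that no fraction of real data below one guarantees uniqueness or convergence for all exponential families.

The closest hardness results concern bimatrix games \cite{cdt}, general concave games \cite{pvz} and stable points of performative prediction \cite{perf}. All are complete for PPAD, the class of approximate Brouwer fixed point problems \cite{papa}. Those reductions are free to design the payoffs, or the response of the data to the model. In our main result the payoff is the log-likelihood, the response is plain sampling, and the models are ordinary Markov chains. Only the training set and the reading orders encode the instance.

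Our contributions hold for two players with a common training set and any fixed rational real fraction $\alpha\in(0,1)$.
\begin{itemize}
\item Over a large constant alphabet, a bigram and a trigram model with position-dependent tables and different reading orders can simulate any bounded-degree network of inhibitory units (Theorem~\ref{t:sim}).
\item For these models, finding an $n^{1-\delta}$-equilibrium is PPAD-complete (Theorem~\ref{t:ppad}), whereas tolerance $O(n)$ is trivial. There can be exponentially many equilibria, and the outcome of alternating retraining from a given start is PSPACE-hard to predict (Theorem~\ref{t:dyn}).
\item For suitably constructed exponential families, gradient ascent fails to converge from almost every start (Theorem~\ref{t:unst}). If the families are private, every protocol needs communication exponential in the number of parameters in the worst case (Theorem~\ref{t:comm}).
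\end{itemize}

Section~\ref{s:game} recalls the game. Section~\ref{s:markov} contains the simulation, which is the main new ingredient, and Section~\ref{s:hard} derives its consequences. Section~\ref{s:bb} treats black-box models. We close with limitations and open questions.

\section{Game-theoretic setting}\label{s:game}

Let $X$ be finite and let $\pi$ be the empirical distribution of the training set. Player $i\in\{1,2\}$ chooses $p_i$ from an exponential family $\cE_i$ of distributions proportional to $\exp\langle\phi_i(x),\theta_i\rangle$. We write $j$ for the other player and put $\beta=1-\alpha$, $h=\alpha/2$. The utilities of \cite{sf} become
\begin{equation}
L_i(p_i,p_j)=\sum_x\bigl[\alpha\pi(x)+\beta p_j(x)\bigr]\log p_i(x).
\end{equation}
The best response $R_ip_j$ is the member of $\cE_i$ under which $\phi_i$ has the same mean as under $\alpha\pi+\beta p_j$. It exists in all games below. Since $\log(R_ip_j/p_i)$ is affine in $\phi_i$,
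\begin{equation}\label{e:regret}
L_i(R_ip_j,p_j)-L_i(p_i,p_j)=D(R_ip_j\,\|\,p_i),
\end{equation}
where $D$ is the Kullback--Leibler divergence. We call $p_i$ an \emph{$\varepsilon$-best response} if \eqref{e:regret} is at most $\varepsilon$. Pinsker's inequality then gives $\|p_i-R_ip_j\|\le\sqrt\varepsilon$. Here and below, distances between distributions are in total variation. An \emph{$\varepsilon$-equilibrium} is a pair of mutual $\varepsilon$-best responses.

The uniqueness proof in \cite{sf} passes to a dual game, in which the players maximize entropy under moment constraints, and applies the theorems of Rosen \cite{rosen}. For coupled constraints, these theorems concern \emph{normalized} equilibria, where all players attach proportional multipliers to each constraint. In the dual game, however, the $i$th moment constraint binds only player $i$. Its equilibria need not be normalized, so the theorems do not cover them.

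\section{Heterogeneous Markov models}\label{s:markov}

\subsection{Chain games}

Let $X=\{1,\dots,q\}^n$. Each player has its own order of the $n$ variables. A \emph{window} consists of three consecutive variables of order~1, or two consecutive variables of order~2. The statistic $\phi_i$ lists the indicators of all configurations of the windows of order $i$. Thus $\cE_1$ consists of the positive second-order Markov chains (trigram models) and $\cE_2$ of the positive first-order chains (bigram models), with a separate table at each position.

A \emph{chain game} is given by the two orders and a list of training strings in which every configuration of every window occurs. The best response $R_ip$ is the chain with window marginals $\alpha\pi_W+\beta p_W$, and is computable in polynomial time. We write $U$ for the uniform law on any set of variables and use two elementary facts.

\smallskip
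\noindent\textbf{(F1)} \emph{If two chains of the same type have window marginals within $\eta$ on a segment of length $L$, then their laws on the segment are within $2L\eta$.} Indeed, appending a symbol increases the distance by at most $\sum_cp(c)\|p(\cdot|c)-p'(\cdot|c)\|\le2\eta$, where $c$ ranges over the contexts.

\smallskip
\noindent\textbf{(F2)} \emph{If four consecutive variables of a chain have a law within $\eta$ of $U$, then the parts before and after them are within $3\eta$ of the product of their marginals.} Indeed, the chain factors as $p(\text{past}|c_1c_2)\,p(c_1c_2c_3c_4)\,p(\text{future}|c_3c_4)$. Replacing the middle factor by $U$ gives a product law within $\eta$, and moves each of the two marginals by at most $\eta$.

\subsection{Encoding a network}

The idea is as follows. The real data contain long runs of equal symbols, so the trigram model learns to continue a run after two equal symbols. Equal pairs in the synthetic data are not continued, and they weaken this rule. Many such pairs along one run suppress it almost completely. The bigram model learns whether the two ends of a run agree, and turns this into equal pairs inside other runs.

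Let $G=(V,E)$ be a directed multigraph without loops and with total degrees at most $\Delta$. Introduce variables $a_e,l_e,r_e,b_e$ for each edge and $z_u^1,\dots,z_u^4$ for each vertex. Order~1 has one block for each vertex $u$, called its \emph{gate}:
\begin{equation*}
(l_e)_{e\in\mathrm{out}(u)},\ z_u^1,z_u^2,z_u^3,z_u^4,\ (a_f,b_f)_{f\in\mathrm{in}(u)},\ (r_e)_{e\in\mathrm{out}(u)}.
\end{equation*}
The blocks of order~2 are the \emph{relays} $(a_e,l_e,r_e,b_e)$ and the single variables $z_u^k$. We add $|E|+4|V|$ \emph{separators}, each a sequence of four new variables that is consecutive in both orders. In each order, every block is followed by a separator. Unused separators go to the end. Hence $n=8|E|+20|V|$.

Define two distributions, in which all symbols are independent and uniform except for the stated equalities.
\begin{itemize}
\item Under $\pi^1$, one fair coin decides whether the gates are cut between $z^1$ and $z^2$, or between $z^3$ and $z^4$. Each gate is constant on either side of its cut.
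\item Under $\pi^2$, we have $a_e=l_e$ and $r_e=b_e$ for all $e$.
\end{itemize}
Put $\pi=(\pi^1+\pi^2)/2$. The windows of order~1 are uniform under $\pi^2$, because $G$ has no loops. The windows of order~2 are uniform under $\pi^1$, because in addition a cut always lies between $l_e$ and $r_e$. So every window configuration has probability at least $1/(2q^3)$. The utilities depend on $\pi$ only through its window marginals. Appendix~A realizes these by a number of training strings that depends only on $q$ and $\Delta$.

Put $\sigma=\beta h^3/4$ and $\gamma=\beta\sigma/h=(\alpha\beta/4)^2$. The \emph{signal} of an edge under $p\in\cE_2$, and the \emph{response} of a vertex to a vector of signals, are
\begin{align}
s_e(p)&=\frac q\sigma\,p(a_e=b_e=1),\\
F_u(s)&=\prod_{f\in\mathrm{in}(u)}(1+\gamma s_f)^{-1}.
\end{align}
Let $\kappa(p)$ be the largest distance from $U$ among the marginals of $p$ on single variables and on pairs of neighbors within a separator. For $p,p'\in\cE_2$, we call $p\to p'$ an \emph{$\eta$-round} if some $p_1\in\cE_1$ satisfies
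\begin{equation*}
\|p_1-R_1p\|\le\eta,\qquad\|p'-R_2p_1\|\le\eta .
\end{equation*}
Finally, $T_t$ denotes the law of a pair of uniform symbols that are copies of each other with probability $t$ and independent otherwise.

\begin{theorem}\label{t:sim}
Fix $\alpha\in(0,1)$, $\Delta$ and $\zeta>0$. For all sufficiently large $q$ and $\eta=q^{-2}$, the following holds for every $G$ as above. Let $p\to p'$ be an $\eta$-round with $p'=p$ or $\kappa(p)\le2\eta/\alpha$. Then $\kappa(p')\le2\eta/\alpha$ and
\begin{equation}\label{e:sim}
\bigl|s_e(p')-F_u(s(p))\bigr|\le\zeta
\end{equation}
for all $u\in V$ and $e\in\mathrm{out}(u)$.
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\alpha$ and $\Delta$. The sets in the definition of $\kappa$ lie in windows of both orders, and $\pi$ is uniform on them. Hence $\kappa(p')\le\beta^2\kappa(p)+2\eta$. Under either hypothesis, both $\kappa(p)$ and $\kappa(p')$ are therefore at most $2\eta/\alpha$.

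\emph{Step 1: the trigram tables.} By (F1), each separator is within $O(\eta)$ of $U$ under $p$. By (F2), any three distinct blocks of order~2 are then independent up to $O(\eta)$. Coupling each coordinate with a uniform symbol shows that the law of $(a_f,b_f)$ under $p$ is within $O(\eta)$ of a law $Y_f$ with exactly uniform marginals. Put $y_f=qY_f(1,1)\in[0,1]$, so that
\begin{equation}\label{e:y}
y_f=\sigma s_f(p)+O(q\eta).
\end{equation}

Consider a window $W$ inside a gate. Its variables belong to distinct blocks of order~2, except for a possible pair $(a_f,b_f)$. Let $P_W=Y_f\otimes U$ if $W$ contains this pair, and $P_W=U$ otherwise. The marginal of $R_1p$ on $W$ is within $O(\eta)$ of
\begin{equation}\label{e:m}
m_W=h\,\pi^1_W+h\,U+\beta P_W .
\end{equation}
These tables are positive and agree on overlaps. They define a chain $m$ on each gate, with uniform one-variable marginals. By (F1), the law of $R_1p$ is within $O(\eta)$ of $m$ on each gate, and within $O(\eta)$ of $U$ on each separator. By (F2), two distinct gates are independent up to $O(\eta)$. The same statements follow for $p_1$.

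\emph{Step 2: unbroken runs.} Let $x_1,\dots,x_L$ be the segment of gate $u$ from $l_e$ to $r_e$, so $L\le2\Delta+4$. Call the pairs $(x_t,x_{t+1})$ with $2\le t\le L-2$ inner. Then
\begin{equation*}
m(x_1=\dots=x_L=1)=\frac{\prod_{W}m_W(1,1,1)}{\prod_{S\text{ inner}}m_S(1,1)},
\end{equation*}
with one more factor in the numerator than in the denominator. By \eqref{e:m}, each factor multiplied by $q$ equals $h+O(1/q)$, with two kinds of exceptions. The value is $h/2+O(1/q)$ for the four windows and the two inner pairs that straddle a possible cut. It is $h+\beta y_f+O(1/q)$ for each pair $(a_f,b_f)$, and all these pairs are inner. The windows containing $(a_f,b_f)$ are not exceptional, since $qP_W(1,1,1)\le1/q$. Thus
\begin{equation}\label{e:run}
q\,m(x_1=\dots=x_L=1)=\frac h4\prod_{f\in\mathrm{in}(u)}\frac{h}{h+\beta y_f}+O(1/q).
\end{equation}

\emph{Step 3: broken runs.} If $x_1=x_L=1$ and the segment is not constant, then the event $A_t=\{x_{t-1}\ne1,\ x_t=1\}$ occurs for some $t\ge3$. We show that $m(A_t\,|\,x_1=1)=O(1/q)$.

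Suppose first that $x_t$ is not one of the $b_f$. In each mixture component of \eqref{e:m}, after fixing the coin, $x_t$ is either a copy of $x_{t-1}$, or uniform and independent of its two predecessors. Given the past, any specified symbol other than $x_{t-1}$ therefore has probability at most $1/q$.

Now let $(x_{t-1},x_t)=(a_f,b_f)$. Condition on $x_1,\dots,x_{t-2}$, with $x_{t-2}=c$. For $c'\ne1$,
\begin{equation*}
m(x_t=1\,|\,c,c')=\frac{h/q^3+\beta Y_f(c',1)/q}{h\,[c=c']/q+(1-h)/q^2}.
\end{equation*}
For $c'=c$ this is $O(1/q)$, because $Y_f\le1/q$. For $c'\ne c$ it is at most $1/q+qY_f(c',1)$. By the preceding paragraph, $x_{t-1}$ takes each value $c'\ne c$ with probability at most $1/q$. These values contribute at most $1/q+\sum_{c'}Y_f(c',1)=2/q$ in total.

Summing over $t$ and using $m(x_1=1)=1/q$, we find that $q\,m(l_e=r_e=1)$ also equals the right-hand side of \eqref{e:run}.

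\emph{Step 4: the relay.} The variables $l_e,r_e$ lie in one gate and $a_e,b_e$ in another. By Step~1, the three tables of $R_2p_1$ on the relay $(a_e,l_e,r_e,b_e)$ are within $O(\eta)$ of
\begin{equation}\label{e:relay}
T_h,\qquad\alpha U+\beta\,m_{(l_e,r_e)},\qquad T_h .
\end{equation}
Any bigram chain $\tilde p$ whose two outer relay tables equal $T_h$ satisfies
\begin{equation}\label{e:affine}
q\,\tilde p(a_e=b_e=1)=h^2q\,\tilde p(l_e=r_e=1)+\frac{1-h^2}{q}.
\end{equation}
With (F1) and Step~3 this gives
\begin{equation*}
\sigma s_e(p')=\frac{\beta h^3}{4}\prod_{f\in\mathrm{in}(u)}\Bigl(1+\frac{\beta y_f}{h}\Bigr)^{-1}+O\Bigl(\frac1q+q\eta\Bigr).
\end{equation*}
By \eqref{e:y} and $\eta=q^{-2}$, the left-hand side of \eqref{e:sim} is $O(1/q)$.
\end{proof}

If $\kappa(p)=0$ and $p'=R_2R_1p$, all $O(\eta)$ terms in this proof vanish. Then $\kappa(p')=0$, and the relay tables of $p'$ are exactly \eqref{e:relay}.

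\section{Complexity of the game}\label{s:hard}

The vertices of $G$ act as soft NOR gates, much like the players in the threshold games of \cite{peng}. Fix an integer $K\ge8$ with $e^{-\gamma K/4}\le K^{-4}$. Put $\zeta=K^{-4}$ and $\Delta=2K^3$, and take $q\ge1/(\sigma\zeta)$ and $\eta$ from Theorem~\ref{t:sim}. These constants depend only on $\alpha$. All in-degrees below are at most $K^3$. Call a signal \emph{low} if it is at most $2\zeta$, and \emph{high} if it is at least $1/2$.

\smallskip
\noindent\textbf{(G1)} \emph{If the signals entering $u$ sum to at most $2/K$, for example if all are low, then $F_u\ge3/4$.} This follows from $F_u\ge1-\sum_fs_f$.

\smallskip
\noindent\textbf{(G2)} \emph{If $N\ge K$ signals entering $u$ are each at least $K/(2N)$, for example if $K$ of them are high, then $F_u\le\zeta$.} Indeed, $F_u\le(1+\gamma K/(2N))^{-N}\le e^{-\gamma K/4}$.

\smallskip
By \eqref{e:sim}, the signals leaving $u$ after the round are high in the first case and low in the second.

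\begin{theorem}\label{t:ppad}
For every rational $\alpha\in(0,1)$ there is an alphabet size $q$ such that, for every fixed rational $\delta\in(0,1]$, finding an $n^{1-\delta}$-equilibrium of a chain game is PPAD-complete. Hardness holds with a number of training strings that depends only on $\alpha$.
\end{theorem}

The exponent is optimal, since by \eqref{e:regret} the pair $(U,U)$ is always an $(n\log q)$-equilibrium.

\begin{proof}
Membership is checked in Appendix~C. We reduce from \textsc{Pure-Circuit}, which is PPAD-complete \cite{pure}. An instance is a set of nodes, each the output of exactly one gate, where a gate involves three distinct nodes. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates:
\begin{itemize}
\item NOR with inputs $u,v$ and output $w$. If both inputs are $0$, then $w=1$. If some input is $1$, then $w=0$.
\item PURIFY with input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.
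\end{itemize}
We may assume that each node feeds at most one gate. To achieve this, distribute its value through a tree of PURIFY gates. The tree copies $0$ and $1$ faithfully, and replacing an input by $\bot$ never violates a gate.

The graph $G$ has a vertex for each node. A NOR gate gets $K$ edges from each input to its output. A PURIFY gate gets two new vertices $v',w'$, with $K$ edges $u\to v'$, $K^3$ edges $u\to w'$, $K$ edges $v'\to v$ and $K$ edges $w'\to w$. All degrees are at most $\Delta$.

Suppose that $p\to p$ is an $\eta$-round in the chain game of $G$. This holds, for instance, for the bigram model of an $\eta^2$-equilibrium. Give a vertex $u$ the value $0$ if $F_u(s(p))\le\zeta$, the value $1$ if $F_u(s(p))\ge3/4$, and $\bot$ otherwise. By \eqref{e:sim}, (G1) and (G2), all NOR gates are satisfied, and so are all PURIFY gates with input $0$ or $1$.

Consider a PURIFY gate with an arbitrary input. If $F_u\le K^{-2}$, the signals entering $v'$ sum to at most $K(K^{-2}+\zeta)\le2/K$. Then $v'=1$ and $v=0$. Otherwise the $K^3$ signals entering $w'$ are each at least $K^{-2}/2$. Then $w'=0$ by (G2), and $w=1$. So the assignment solves the instance.

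Appendix~B shows how to obtain such a $p$ from an $n^{1-\delta}$-equilibrium of polynomially many concatenated copies of the game.
\end{proof}

Unless all of PPAD is solvable in polynomial time, no algorithm therefore finds these equilibria efficiently, even with full access to both models and the data.

We next consider the learning process itself. A \emph{training sequence} starts from a bigram model and alternates $\varepsilon$-best responses of the two players. This describes Algorithm~1 of \cite{sf} with alternating players, whenever its inner loop reaches accuracy $\varepsilon$.

\begin{theorem}\label{t:dyn}
For every rational $\alpha\in(0,1)$ there are $q$ and $\varepsilon,\tau>0$ with the following properties.
\begin{enumerate}
\item[(a)] For infinitely many $n$, some chain game has $2^{\Omega(n)}$ exact equilibria. In this game, no training sequence converges if it starts from the bigram model fitted to the real data alone.
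\item[(b)] Given a chain game, an initial model and two variables $a,b$, it is PSPACE-hard to decide whether the bigram model's probability of $a=b=1$ eventually stays at least $2\tau$ or at most $\tau$. This holds under the promise that the same one of these alternatives occurs in all training sequences.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\varepsilon=\eta^2$ and $\tau=\sigma/(4q)$. Any labeling of the edges as low or high is realized by a model with $\kappa=0$. Use the relay tables $T_h,T_t,T_h$, with $t=0$ for low and $t=\beta h/4$ for high, and uniform tables elsewhere. Then $\sigma s_e=h^2t+(1-h^2t)/q$, as required.

(a) Let $G$ consist of $k$ disjoint pairs of vertices, with $K$ edges in each direction within a pair. In each pair, label one direction high and the other low. Consider the consistent families of bigram tables that have $\kappa=0$, all entries at least $h/q^2$, outer relay tables $T_h$, and signals as labeled. They form a nonempty compact set, which is convex by \eqref{e:affine}. The continuous map $R_2R_1$ preserves this set, by Theorem~\ref{t:sim}, the remark after it, (G1) and (G2). Brouwer's theorem gives a fixed point $p$, and $(R_1p,p)$ is an equilibrium. The $2^k$ labelings give distinct equilibria, and $n=O(k)$.

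The bigram model fitted to $\pi$ has $\kappa=0$ and uniform middle relay tables, so all its signals are low. After one round all are high, after two all are low again, and so on.

(b) Take a polynomial-space machine that always halts, together with an input. Let $g$ be its one-step map on binary encoded configurations, fixing the halting ones. Represent each bit together with its complement, as in \cite{gold}. Then $g$ is computed by a polynomial-size layered circuit of AND, OR and identity gates with fan-in and fan-out at most two. Each of these gates can be replaced by two layers of NOR gates with one or two inputs. Let $H$ be the resulting depth. Identify the output layer with the input layer, and replace each wire by $K$ edges. Add an edge $e$ from the bit that indicates acceptance to a new vertex.

Give the input layer the initial configuration $c_0$, and the intermediate layers their values on input $c_0$. Start from a model in which the edges leaving a vertex are high or low according to its value. By Theorem~\ref{t:sim}, (G1) and (G2), each round updates all NOR gates synchronously. After $t$ rounds, the input layer holds $g^{\lceil t/H\rceil}(c_0)$. So $s_e$ is eventually high if the machine accepts, and eventually low otherwise. Take $(a,b)=(a_e,b_e)$.
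\end{proof}

\section{Black-box models}\label{s:bb}

The approach of \cite{sf} is meant for participants who know nothing about each other's models. We now allow arbitrary sufficient statistics and show that the best responses can imitate two prescribed maps. This gives results that need no complexity assumption.

Fix an integer $Q\ge4/\alpha$, and put $w=\beta/(2Q)$ and $B=[h,h+w]^d$. Let $X$ be the disjoint union of a point $o$ and two copies $X_1,X_2$ of $\{1,\dots,Q\}^{d\times N}$. The training set is $\{o\}$. For a matrix $x$, let $\bar x\in[0,1]^d$ list the frequencies of the symbol $1$ in its rows. Given maps $g_1,g_2\colon[0,1]^d\to B$, define $\phi_i=N\psi_i$ by
\begin{equation*}
\psi_i(x)=\begin{cases}
\tfrac12\mathbf 1,&x=o,\\
\bar x,&x\in X_i,\\
(g_i(\bar x)-h\mathbf 1)/\beta,&x\in X_j.
\end{cases}
\end{equation*}
The family $\cE_i$ is minimal and depends only on $g_i$. Conditional on $X_i$, the matrix entries are independent. Those in row $k$ equal $1$ with probability $\mu(\theta_k)$, where $\mu(t)=e^t/(Q-1+e^t)$. We apply $\mu$ coordinatewise.

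Let $\Theta$ be the cube on which $\mu(\theta)\in[3h/4,1-3h/4]^d$. It lies in the open positive orthant, because $\mu(0)\le h/2$. For $\theta\in\Theta$, the unnormalized mass of $X_i$ is $\prod_k(Q-1+e^{\theta_k})^N$. The mass of $o$ is $\prod_ke^{N\theta_k/2}$, and that of $X_j$ is at most $\prod_k(Qe^{\theta_k/(2Q)})^N$. Since
\begin{equation*}
Q-1+e^t\ge\max\{2e^{t/2},\,Qe^{t/Q}\},
\end{equation*}
model $i$ puts probability at most $2e^{-cN}$ outside $X_i$, where $c=c(\alpha)>0$.

Let $\mathcal B_Ng(u)$ be the Bernstein polynomial of $g$, that is, the mean of $g(\bar x)$ for independent entries with row probabilities $u$. For $\theta_i,\theta_j\in\Theta$ we obtain, in each coordinate and uniformly in $d,g_1,g_2$,
\begin{align}
\E_{\theta_i}\psi_i&=\mu(\theta_i)+O(e^{-cN}),\label{e:own}\\
h\mathbf 1+\beta\,\E_{\theta_j}\psi_i&=\mathcal B_Ng_i(\mu(\theta_j))+O(e^{-cN}).\label{e:cross}
\end{align}
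The partial derivatives of the remainders are $O(Ne^{-cN})$. Indeed, each is $N$ times the difference between a covariance of $[0,1]$-valued functions under a model and under the same model conditioned on its own copy of the matrices.

For \emph{every} distribution $p$, the mean of $\psi_i$ under $\alpha\pi+\beta p$ lies in $[h,1-h]^d$. Once $N$ exceeds a constant depending on $\alpha$, \eqref{e:own} and the Poincar\'e--Miranda theorem show that each such mean is attained in $\Theta$. Hence all best responses exist and have their parameters in $\Theta$.

\begin{theorem}\label{t:unst}
For every $\alpha\in(0,1)$, there are two exponential families with two parameters each, and a common training set, whose game has exactly one equilibrium. It is unstable under the gradient flow $\dot\theta_i=\nabla_{\theta_i}L_i$, and the parameters fail to converge from almost every initial point.
\end{theorem}

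\begin{proof}
Let $d=2$, $u^*=h+w/2$ and $\chi(t)=u^*+\frac w2\tanh(4t/w)$. Put
\begin{align*}
g_1(u)&=\bigl(\chi(u_1-u^*),\ \chi(u_2-u^*)\bigr),\\
g_2(u)&=\bigl(\chi(u_2-u^*),\ \chi(u^*-u_1)\bigr).
\end{align*}
Bernstein polynomials of smooth maps converge in $C^1$. By \eqref{e:own} and \eqref{e:cross}, $N^{-1}\nabla_{\theta_i}L_i$ therefore converges in $C^1(\Theta^2)$ to $g_i(\mu(\theta_j))-\mu(\theta_i)$.

In this limit, the four coordinates drive each other along a single cycle with exactly one decreasing link. A decreasing scalar map has at most one fixed point. So the only zero is the interior point at which all four means equal $u^*$. As $\chi'(0)=2$, the Jacobian there is a positive multiple of $-I+2S$, where $S$ is a signed cyclic permutation matrix with $S^4=-I$. The eigenvalues of $-I+2S$ are $-1\pm\sqrt2\pm\mathrm i\sqrt2$.

For large $N$, the gradient field thus has exactly one zero in $\Theta^2$. This zero is hyperbolic, with two unstable directions. By concavity, the zeros of the field are exactly the equilibria, and all equilibria lie in $\Theta^2$. A convergent trajectory must therefore lie on the two-dimensional stable manifold, which has measure zero.
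\end{proof}

\begin{theorem}\label{t:comm}
For every $\alpha\in(0,1)$ there is $\varepsilon>0$ with the following property. For each $d$, there are a public sample space of size $2^{O(d)}$, a public training set, and two classes of $d$-parameter exponential families on this space. Suppose that each player receives a family from its class and knows only that family. Then every randomized protocol, after which the players hold an $\varepsilon$-equilibrium with probability at least $2/3$, exchanges $2^{\Omega(d)}$ bits in the worst case.
\end{theorem}

\begin{proof}
Write $|v|^2=d^{-1}\sum_kv_k^2$. We use the lower bound for the composition Brouwer problem \cite{gkp}, which builds on \cite{rw,br}. There are constants $\lambda,\varepsilon_0>0$ such that, if player $i$ holds a $\lambda$-Lipschitz map $f_i$ of $[0,1]^d$ to itself, finding $v$ with $|f_2(f_1(v))-v|\le\varepsilon_0$ takes $2^{\Omega(d)}$ bits of randomized communication. (In \cite{gkp} the two cubes may differ in dimension by a constant factor. Padding changes only the constants.)

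Let $A(v)=h\mathbf 1+wv$, and let $C$ be coordinatewise clipping to $B$. Player $i$ builds its family from the $\lambda$-Lipschitz map $g_i=A\circ f_i\circ A^{-1}\circ C$. We have $|\mathcal B_Ng_i-g_i|\le\lambda/\sqrt N$. Equilibria exist by Brouwer's theorem on $\Theta^2$.

Let $(p_1,p_2)$ be an $\varepsilon$-equilibrium and put $u_i=\E_{p_i}\psi_i$. Each $p_i$ is within $\sqrt\varepsilon$ of $R_ip_j$, whose parameter lies in $\Theta$. Moment matching, \eqref{e:own} and \eqref{e:cross} give
\begin{equation*}
|u_i-g_i(u_j)|\le\xi=O\bigl(\sqrt\varepsilon+N^{-1/2}\bigr),
\end{equation*}
with a constant depending only on $\alpha$ and $\lambda$. Hence $v=A^{-1}C(u_2)$ satisfies $|f_2(f_1(v))-v|\le(1+\lambda)\xi/w$. This is at most $\varepsilon_0/2$ for suitable constants $\varepsilon$ and $N$. Player~2 computes $v$ alone and sends a sufficiently fine rounding with $O(d)$ bits. Since $N$ is constant, $|X|=2^{O(d)}$.
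\end{proof}

A sample from this space has $O(d)$ bits. A protocol that exchanges only samples therefore needs exponentially many of them.

\section{Limitations and extensions}

All our results concern the worst case. In the chain games, the alphabet is a very large constant, the tables are not tied across positions, and the reading orders are chosen by the reduction. Taking $q$ to be a power of two gives graphical models of bounded treewidth on binary variables. We do not know whether hardness persists for binary trigram models, or for a tolerance that is a small constant times $n$. Theorems~\ref{t:unst} and~\ref{t:comm} use artificial statistics and are not claimed for Markov chains.

Our results do not affect the analysis of fully expressive models in \cite{sf}, or the experiments reported there. The simulation relies on models that generalize in different ways. The trigram model joins two partial runs into one that the real data contain only by coincidence, and the bigram model then learns this artifact. If the two reading orders agree, one round maps each bigram table $p_W$ to $(1-\beta^2)\pi_W+\beta^2p_W$, and learning converges geometrically. A general guarantee must therefore restrict the families or change the game. One such change is to share only generators fitted to real data, which removes the feedback altogether.

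\section{Conclusion}

Exchanging synthetic data couples concave learning problems into a general fixed point problem. For any fixed rational fraction of real data in $(0,1)$, its approximate version is PPAD-complete already for a position-dependent bigram and trigram model over a large constant alphabet. For arbitrary exponential families, gradient ascent can fail from almost every start, and exponential communication can be necessary. Both players have the same training set in all these results, so the difference between the models is the only source of the difficulty.

\appendix

\subsection{An explicit training set}

The distribution $\pi$ of Section~\ref{s:markov} is generated by two fair coins, one choosing between $\pi^1$ and $\pi^2$ and one choosing the cut, and by independent uniform symbols. Fix the coins. Each symbol fills at most $2\Delta+4$ variables, and each variable shares a window with at most six others. Greedy coloring with $12\Delta+25$ colors therefore gives different colors to any two distinct symbols that meet in a window. Giving all symbols of one color the same value changes no window marginal. Listing all outcomes of the coins and all values of the colors yields $4q^{12\Delta+25}$ training strings, counted with multiplicity.

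\subsection{Tolerance $n^{1-\delta}$}

Let the chain game of $G$ have $n_0$ variables. By adding isolated vertices, we may assume that $n_0$ exceeds any given constant. Put $M=2n_0^{\lceil4/\delta\rceil}$ and concatenate $M$ copies in both orders, with the data defined as for the disjoint union of the graphs. Then $n=Mn_0$.

Let $(p_1,p_2)$ be an $n^{1-\delta}$-equilibrium and write $\hat p_i=R_ip_j$. Under $\hat p_i$, all context probabilities and all transition probabilities are at least $\rho=h/q^3$. The chain rule splits $D(\hat p_i\|p_i)$ into nonnegative terms, one for each position. Group the copies into $M/2$ consecutive pairs. For some pair, the terms of both players sum to at most
\begin{equation*}
4n^{1-\delta}/M\le4n_0M^{-\delta}\le4n_0^{-3}.
\end{equation*}
Within this pair, Pinsker's inequality shows that the transition laws of $p_i$ and $\hat p_i$ differ by $O(n_0^{-3/2})$ in every context. Replacing the former by the latter changes the law on the pair by $O(n_0^{-1/2})$.

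The laws of the context on entering the pair may still differ. However, two chains with the transitions of $\hat p_i$ can be coupled to merge within any two steps with probability at least $\rho^2$. On the second copy of the pair, the laws of $p_i$ and $\hat p_i$ are therefore within
\begin{equation*}
O(n_0^{-1/2})+(1-\rho^2)^{\lfloor n_0/2\rfloor}\le\eta
\end{equation*}
for large $n_0$. The restriction of a chain to one copy is again a chain, and best responses commute with this restriction. Hence the restriction $p$ of $p_2$ satisfies that $p\to p$ is an $\eta$-round in the game of $G$. The reduction decodes all copies and returns an assignment that satisfies the circuit.

\subsection{Membership in PPAD}

For any chain game, $R_2R_1$ maps the polytope of consistent bigram tables with $p_W\ge\alpha\pi_W$ into itself. It is computable exactly in polynomial time by dynamic programming. By (F1), it is $4n^2$-Lipschitz with respect to the largest distance between corresponding tables. For polynomial-time computable maps of a rational polytope with polynomial Lipschitz constant, finding a point that moves by less than a prescribed amount is in PPAD \cite{papa,ey}.

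All table entries are at least $\alpha$ divided by the number of training strings. By the chain rule, a sufficiently small inverse-polynomial displacement therefore gives $D(R_2R_1p\,\|\,p)\le1$. Then $(R_1p,p)$ is a $1$-equilibrium, and hence an $n^{1-\delta}$-equilibrium.

\end{document}
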